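# Identification in Recursive SEM with Few Bows and Few Nested Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A *bow* in a linear Structural Equation Model (SEM) is a direct effect whose two endpoints also have correlated errors. Recursive models without bows are identified, but with bows the known complete tests take exponential time outside a few special classes. We bound the difficulty in terms of the number $b$ of bows and the number $W$ of certain directed paths, which we call *nested chains*. Whether a direct or total effect in a recursive model is given by a rational formula in the covariances can be decided in randomized time $W^{O(b^3)}$. For fixed $b$, a randomized algorithm polynomial in $W$ also finds the formula. It counts the complex parameterizations compatible with generic data and, if there are finitely many, describes them all. The number $W$ is polynomial in the size of the model for diagrams of bounded clique size, and for almost all random diagrams of density bounded away from one.

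## 1 Introduction

A Structural Equation Model turns qualitative causal assumptions into linear equations with unknown coefficients. Before these coefficients are used to predict the result of an action, one must know which values are compatible with the observed covariances.

Consider a treatment $Y_1$ followed by three successive outcomes:

$$Y_1=e_1,\qquad Y_2=tY_1+e_2,\qquad Y_3=\beta Y_2+e_3,\qquad Y_4=\gamma Y_3+e_4 .$$

The errors $e_2,e_3,e_4$ are mutually uncorrelated, and each may be correlated with $e_1$. The pair $Y_1,Y_2$ thus carries both a direct effect and an error correlation: it forms a bow. If $t$ were known, $cov(e_2,e_3)=0$ would give $\beta$, and $cov(e_3,e_4)=0$ would then give $\gamma$. Substituting these expressions into $cov(e_2,e_4)=0$ leaves a quadratic equation for $t$.

Brito and Pearl [2] proposed this way of fixing a parameter for models whose dependence graph has a cycle. They noted that overlapping cycles lead to nonlinear systems in several parameters, and asked whether the structure of those systems could decide identification. The obstacle is their degree, which can grow exponentially along the substitutions even for a single parameter. We show that most substitutions can be avoided, and we locate the remaining ones in the causal diagram.

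### 1.1 Related Work

Recursive models without bows are identified [1]. For general recursive models, the condition of [2] was strengthened by the half-trek criterion [6], auxiliary variables [3], determinantal criteria [19] and auxiliary cutsets [15]. These conditions are sufficient but not necessary.

Complete tests use Gröbner bases [7] or run in polynomial space and exponential time [4]. Hollering, Misra and Sturma [11] find identifying formulas up to a prescribed degree in quasi-polynomial time, which leaves open whether a formula of higher degree exists. The rank of the Jacobian tells efficiently whether the number of solutions is finite, but does not distinguish one solution from several.

Complete polynomial-time tests are known when the directed edges form a tree [9, 18], and for a class defined by a forbidden pattern of bidirected edges [17]. We know of no such test that allows several interacting bows together with arbitrary in-degrees and general sparse confounding.

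### 1.2 Overview of Results

Let a recursive model have $b\ge1$ bows and $W$ nested chains (Definition 2). Bows whose coefficient is already known, for instance from one of the criteria above, are not counted. We prove the following.

- If the model is k-identified for some $k$, then almost every parameterization is equivalent to at most $(4W)^{2b(b+1)}$ parameterizations (Theorem 3). Powers of $W$ with exponent proportional to $b$ do occur (Proposition 2).
- There is a necessary and sufficient condition for an effect to be *rationally* identified, testable in randomized time $W^{O(b^3)}$ (Theorem 3).
- For fixed $b$, the number of complex solutions for generic data can be found in randomized time polynomial in $W$. When this number is finite, so can formulas for all solutions (Theorem 4).

For fixed $b$, these algorithms run in polynomial time on diagrams of bounded clique size, and on almost all random diagrams of density bounded away from one (Proposition 1).

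The main tool is Theorem 1. Two equivalent generic parameterizations have at most $2b$ critical variables. Away from these variables, every edge that is not nested has an instrument that is valid in *both* parameterizations.

## 2 Background

### 2.1 Structural Equation Models and Identification

A recursive model $M$ on $Y_1,\dots,Y_n$ consists of equations

$$Y_j=\sum_{p<j}\lambda_{pj}Y_p+e_j$$

and of a list of entries of $\Lambda=[\lambda_{pj}]$, and off-diagonal entries of $\Psi=[\psi_{ij}]=[cov(e_i,e_j)]$, that are required to vanish. A *parameterization* $\pi$ assigns values to the other entries. With $T=(I-\Lambda)^{-1}$, it generates the covariance matrix

$$\Sigma=[\sigma_{ij}]=T^{\top}\Psi T .$$

An *effect* is an entry of $\Lambda$ (a direct effect) or of $T$ (a total effect).

We allow complex values, and call $\pi$ *admissible* if it is real and $\Psi$ is positive definite. We call $\pi$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every admissible parameterization is generic.

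Some coefficients $\lambda_{pj}$ may be declared *known*; the others are *free*. The *data* of $\pi$ are $\Sigma$ and the known coefficients. We write $\Phi(\pi)$ for the set of complex parameterizations with the same data as $\pi$.

**Definition 1 (Identification)** *The model is* k-identified *if, for almost every admissible $\pi$, the set $\Phi(\pi)$ has at most $k$ admissible members. It is* identified *if this holds with $k=1$. An effect is* rationally identified *if it equals a rational function of the data for almost every $\pi$.*

Rational identification is the property established by the graphical criteria of Section 1.1. The next lemma collects standard facts. Proofs not given in the text are in Appendix A.

**Lemma 1** *Let $\pi$ be generic, let $K$ be the field generated over $\mathbb Q$ by its data, and let $\tau$ be an effect.*

(i) *A polynomial over $K$ that vanishes at $\pi$ vanishes on $\Phi(\pi)$.*

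(ii) *Generic parameterizations are Zariski dense in $\Phi(\pi)$.*

(iii) *If $\tau(\pi)$ is algebraic over $K$, the values of $\tau$ on $\Phi(\pi)$ are the roots of its minimal polynomial. Otherwise $\tau$ takes infinitely many values, and it does so on admissible members if $\pi$ is admissible.*

Thus $\tau$ is rationally identified exactly when it is constant on $\Phi(\pi)$. The model is k-identified for some $k$ exactly when $\Phi(\pi)$ is finite. Declaring a rationally identified coefficient to be known does not change $\Phi(\pi)$.

### 2.2 Graphical Representation

The causal diagram has nodes $1,\dots,n$. It has an edge $p\to j$ for each parameter $\lambda_{pj}$, and an edge $i\leftrightarrow j$ for each off-diagonal parameter $\psi_{ij}$. Nodes joined by a bidirected edge are *siblings*, and nodes joined by any edge are *adjacent*. A *chain* is a directed path, possibly consisting of a single node.

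A *bow* is a free edge $p\to j$ whose endpoints are siblings, and $j$ is its *head*. The number of bows is $b$. We write $P_j$ for the set of $p$ with a free edge $p\to j$, and $Q_j$ for the members of $P_j$ that are not siblings of $j$.

**Definition 2 (Nested Chain)** *An edge $m\to j$ is* nested *if every node $a<m$ adjacent to $m$ is also adjacent to $j$. A chain is* nested *if all its edges are nested. The number of nested chains is denoted by $W$.*

Single nodes count, so $W\ge n$. An edge that is not nested shows the simplest pattern in Zhang's definition of a visible edge [20].

**Proposition 1** *The nodes of a nested chain are pairwise adjacent. Moreover:*

(i) *$W\le (n+1)^w$ if no more than $w$ nodes are pairwise adjacent.*

(ii) *$W\le 2^{r}n$ if every node is adjacent to at most $r$ earlier nodes.*

(iii) *Fix $\epsilon>0$. If pairs are adjacent independently with probability $p\le1-\epsilon$, then $W\le n^3$ with probability $1-O(1/n)$, however the edge types and bows are then assigned.*

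### 2.3 Wright's Decomposition

We regard $Y_1,\dots,Y_n$ as a basis of $\mathbb C^n$, with the symmetric bilinear form $\langle Y_i,Y_j\rangle=\sigma_{ij}$. The errors $e_j=Y_j-\sum_p\lambda_{pj}Y_p$ form another basis, with $Y_q=\sum_sT_{sq}e_s$ and $\langle e_i,e_j\rangle=\psi_{ij}$. Primes denote the corresponding objects for a second parameterization $\pi'\in\Phi(\pi)$. Its errors $e'_j$ lie in the same space.

Grouping the terms of Wright's decomposition by their edge at $j$, as in [2], gives for $q<j$

$$\sigma_{qj}-\sum_{p\to j\text{ known}}\lambda_{pj}\sigma_{qp}\;=\;\sum_{p\in P_j}\lambda_{pj}\,\sigma_{qp}+\sum_{s<j,\ s\leftrightarrow j}\psi_{sj}\,T_{sq}.\tag{1}$$

We also use that, for a generic parameterization and any set of nodes $R$,

$$\det\big[\langle e_p,Y_q\rangle\big]_{p,q\in R}\neq0.\tag{2}$$

Indeed, this determinant is a polynomial in the parameters that equals $1$ at $\Lambda=0$, $\Psi=I$.

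## 3 Analysis of Identification

We first compare two generic parameterizations with the same data. The comparison yields systems of low degree in the bow coefficients, which we then use to decide identification and to compute the solutions.

### 3.1 Basic Systems and Critical Variables

Let $\pi$ and $\pi'\in\Phi(\pi)$ be generic, and let $t'\in\mathbb C^b$ list the bow coefficients of $\pi'$. The equations

$$\langle e'_p,e'_j\rangle=0\qquad(p\in Q_j)\tag{3}$$

are linear in the coefficients $\lambda'_{qj}$, $q\in Q_j$. By (2), their matrix is nonsingular. Solving them for $j=1,\dots,n$ recovers $\pi'$ from $t'$ and the data. For $b=0$ this is the theorem of [1].

Let $\pi_j$ be the block of parameters $\lambda_{pj}$ and $\psi_{sj}$ with $p<j$ and $s\le j$. Put

$$F_j=\mathbb Q(t',\pi_1,\dots,\pi_j).$$

**Lemma 2** *The entries of $\pi'_j$ are polynomials in $\pi_j$ with coefficients in $F_{j-1}$. The polynomials for the entries $\lambda'_{pj}$ do not involve $\psi_{jj}$.*

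**Definition 3 (Critical Variable)** *Node $j$ is* critical *for $(\pi,\pi')$ if it is the head of a bow, or if the entries of $\pi_j$ are algebraically dependent over $F_{j-1}$.*

**Lemma 3** *At most $b$ critical nodes are not heads of bows.*

To see this, let $N$ be the number of parameters. The field $F_0$ has transcendence degree at most $b$. If $c$ blocks are dependent, then $F_n$ has transcendence degree at most $b+N-c$. It also has transcendence degree at least $N$, because $\pi$ is generic. Hence $c\le b$.

### 3.2 Shared Instruments

System (3) uses the error $e'_m$ as an instrument for the edge $m\to j$. This error depends on $t'$, which is why degrees accumulate. We now replace it by a vector that depends on $\pi$ alone.

Let $m\to j$ be a free edge that is not nested, where $j$ is not the head of a bow. Let $a<m$ be the first node adjacent to $m$ but not to $j$, and let $R=\{p\in P_j:p<m\}$. By (2), there is a unique vector

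$$\nu_{mj}=e_a-\sum_{p\in R}c_pe_p\qquad\text{with}\qquad\langle\nu_{mj},Y_q\rangle=0\ \text{ for all } q\in R.\tag{4}$$

It depends only on $\pi_1,\dots,\pi_{m-1}$. Moreover,

$$\langle\nu_{mj},Y_m\rangle\ne0.\tag{5}$$

For (5), set all error variances to $1$, and all edge parameters to $0$ except those between $a$ and $m$. The left-hand side is a rational function that is defined at this point and equals $\lambda_{am}+\psi_{am}$ there.

**Theorem 1** *Let $\pi$ and $\pi'\in\Phi(\pi)$ be generic. Let $m\to j$ be a free edge that is not nested, and suppose that none of $m,m+1,\dots,j$ is critical. Then*

$$\langle\nu_{mj},e_j\rangle=\langle\nu_{mj},e'_j\rangle=0 .$$

The first equality holds because neither $a$ nor any member of $R$ is a sibling of $j$. The content of the theorem is the second one, which holds although the errors that make up $\nu_{mj}$ may differ from their counterparts in $\pi'$.

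### 3.3 Reduced Systems

We do not know the critical nodes in advance, but there are few possibilities. A *candidate set* $E$ consists of all heads of bows and at most $b$ other nodes. There are at most $(n+1)^b\le(2W)^b$ candidate sets.

Given $E$, call a free edge $m\to j$ *active* if it is nested or if $E$ meets $\{m,\dots,j\}$. Introduce a variable $x_{pj}$ for each bow. For a fixed generic $\pi$, we define vectors $U_1(x),\dots,U_n(x)$ with polynomial entries, in this order. Put

$$y_j(x)=Y_j-\sum_{p\to j\text{ known}}\lambda_{pj}Y_p-\sum_{p\to j\text{ bow}}x_{pj}Y_p .$$

For $p\in Q_j$, let $I_p=U_p(x)$ if $p\to j$ is active, and $I_p=\nu_{pj}$ otherwise. Let

$$A=[\langle I_p,Y_q\rangle]_{p,q\in Q_j},\qquad r=[\langle I_p,y_j\rangle]_{p\in Q_j},$$

and define

$$g_j=\det A,\qquad U_j=g_j\,y_j-\sum_{q\in Q_j}\big(\operatorname{adj}(A)\,r\big)_q\,Y_q .\tag{6}$$

An empty determinant equals $1$. Where $g_j\neq0$, the vector $U_j/g_j$ is the unique member of $y_j+\operatorname{span}\{Y_q:q\in Q_j\}$ orthogonal to all the $I_p$.

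The *reduced system* of $E$ is

$$\langle U_i(x),U_j(x)\rangle=0\quad(i<j\text{ not siblings}),\qquad g_1(x)\cdots g_n(x)\neq0 .\tag{7}$$

Let $X_E\subseteq\mathbb C^b$ be its solution set, and put $d=\tfrac12(4W)^{2b+1}$.

**Theorem 2** *Let $\pi$ be generic.*

(i) *For every candidate set $E$, all $U_j$ and $g_j$ have degree at most $d$.*

(ii) *Each $x\in X_E$ gives a member of $\Phi(\pi)$ with errors $U_j(x)/g_j(x)$ and bow coefficients $x$.*

(iii) *Every generic member of $\Phi(\pi)$ arises in this way, with $E$ its set of critical nodes.*

A first consequence is purely graphical and holds for every recursive model. The ambiguity created by the bows cannot cross many edges that are not nested.

**Corollary 1** *Suppose that every chain from the head of a bow to $j$ has more than $4b$ edges that are not nested. Then all direct effects on $Y_j$ are rationally identified.*

For example, take the edges $j\to j+1$ for $j\ge1$, and $j\to j+2$ and $1\leftrightarrow j$ for $j\geq2$. There is one bow, and the only nested edges are $1\to2$, $2\to3$, $2\to4$ and $3\to4$. So the direct effects on every $Y_j$ with $j\ge13$ are rationally identified. The half-trek criterion cannot take its first step here, because from any $j\ge2$ every non-sibling is reached by a path $j\leftrightarrow1\to\cdots$.

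### 3.4 Model Identification Using Reduced Systems

For an effect $\tau$, write $\tau_E(x)$ for its value at the parameterization given by $x\in X_E$.

**Theorem 3** *Let $M$ be a recursive model with $b\ge1$ bows and $W$ nested chains, and let $\pi$ be generic.*

(i) *If $\Phi(\pi)$ is finite, it has at most $(4W)^{2b(b+1)}$ members.*

(ii) *An effect $\tau$ is rationally identified if and only if $\tau_E(x)=\tau(\pi)$ for every candidate set $E$ and every $x\in X_E$.*

(iii) *The condition in* (ii) *can be tested by a bounded-error randomized algorithm in time $W^{O(b^3)}$.*

The reduced systems are built from $\pi$, so they do not yet recover anything from data. However, they bound the degree of the solution set of every initial segment of the model. We can therefore solve (3) one variable at a time and shorten the formulas after each step, following the principle of incremental polynomial solvers [8]. Below, a *program* is a sequence of arithmetic operations without branching.

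**Theorem 4** *Fix $b$. A bounded-error randomized algorithm, running in time polynomial in $W$, does the following for any recursive model with at most $b$ bows. Its output is valid for every generic $\pi$.*

(i) *For a given effect $\tau$, it finds the number of values of $\tau$ on $\Phi(\pi)$, which may be infinite. If the number is finite, it outputs a program that computes from the data the monic polynomial having these values as simple roots. In particular, it outputs a formula for $\tau$ whenever $\tau$ is rationally identified.*

(ii) *It finds the number $k$ of members of $\Phi(\pi)$. If $k$ is finite, it outputs a program that computes from the data a polynomial $f(s)$ of degree $k$ and a matrix $\Lambda(s)$ of rational functions. The members of $\Phi(\pi)$ are given by $\Lambda(s)$ at the roots of $f$. For admissible $\pi$, the admissible members correspond to the real roots.*

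Neither $b$ nor $W$ can be dropped from the bound on the number of solutions.

**Proposition 2** *For all $b,r\ge1$ there is a model with $b$ bows and $W\le b\,2^{4r+3}$ that is k-identified for some $k$ and has the following property. For all $\pi$ in a nonempty open set of admissible parameterizations, $\Phi(\pi)$ has at least $2^{rb}\ge(W/8b)^{b/4}$ admissible members.*

## 4 Discussion

The nonlinear systems anticipated in [2] do have a structure that decides rational identification. The cost of exploiting it depends on the number of bows and of nested chains, however the cycles of the dependence graph overlap. In practice one would first run a sufficient criterion and declare the coefficients it finds to be known, so that $b$ counts only the unresolved bows. We have not tried to optimize the exponents.

Two limits should be stated. First, $W$ can be exponential in nearly complete diagrams, and our algorithms are then not polynomial. By Proposition 2 this is unavoidable when all solutions are to be listed. We do not know whether rational identification alone is decidable in polynomial time for every fixed $b$, with no condition on $W$.

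Second, a model with several complex solutions might still be identified in the sense of Definition 1, if only one of them is ever real. Theorem 4 gives the number of admissible solutions for each generic data set. It does not decide whether this number is one for almost all data sets at once.

## Appendix A

We use the following published results. The degree of an algebraic set is the sum of the degrees of its irreducible components.

**(A1)** An algebraic subset of $\mathbb C^v$ defined by polynomials of degree at most $D$ has degree at most $D^v$. An algebraic set of degree $\delta$ is the zero set of polynomials of degree at most $\delta$ [10].

**(A2)** Let $v\ge2$ and $D\ge3$. Polynomials $f_i$ of degree at most $D$ in $v$ variables have no common complex zero if and only if $1=\sum_i h_if_i$ with all $\deg(h_if_i)\le D^v$ [13].

**(A3)** Fix the number of variables and work over a field of characteristic zero. Saturations, radicals and reduced lexicographic Gröbner bases of ideals can be computed with a number of field operations and zero tests polynomial in the number and degrees of the generators. The outputs have polynomially bounded degree [5, 14, 16].

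**(A4)** Whether a division-free program computes the zero polynomial over $\mathbb Z$ can be tested in randomized polynomial time [12].

We apply (A4) to procedures that perform field operations and zero tests on the entries of a generic $\pi$. The tests have the same outcomes for all generic $\pi$. Treat the entries as indeterminates, and keep programs for the numerator and denominator of each intermediate value. Then (A4), with amplified success probability, simulates the procedure with polynomial overhead. The operations performed along the way form a program.

**Proof of Lemma 1:**

(i) After clearing denominators, the polynomial has the form $h(\mathrm{data}(\pi),\cdot)$, where $h$ has rational coefficients. Since $\pi$ is generic, $h(\mathrm{data}(z),z)$ is the zero polynomial in $z$. Evaluate it at $z\in\Phi(\pi)$.

(ii) By (i), $\Phi(\pi)$ is a $K$-irreducible variety with $K$-generic point $\pi$. Its $K$-generic points are Zariski dense, because $\mathbb C$ has infinite transcendence degree over $K$. Each of them is the image of $\pi$ under a field embedding, and so is generic.

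(iii) The closure of $\tau(\Phi(\pi))$ is the $K$-irreducible subset of $\mathbb C$ with generic point $\tau(\pi)$. This proves the statements about complex values.

Suppose that $\tau(\pi)$ is transcendental over $K$. The components of $\Phi(\pi)$ are defined over the algebraic closure of $K$, so $\tau$ is not constant on the component through $\pi$. If $\pi$ is admissible, it is a smooth real point of $\Phi(\pi)$. The real points near it are then admissible and Zariski dense in that component, so $\tau$ takes infinitely many values on them. □

**Proof of Proposition 1:**

In a nested chain $v_1\to\dots\to v_l$, node $v_i$ is adjacent to $v_{i+1}$, hence to $v_{i+2}$, and so on. A chain is determined by its set of nodes, which gives (i) and (ii).

For (iii), consider a nested chain with last two nodes $v<v'$ and $s$ earlier nodes. These $s$ nodes are adjacent to each other and to both $v$ and $v'$. None of the other $v-1-s$ nodes below $v$ is adjacent to $v$ without being adjacent to $v'$.

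There is a constant $c\ge 1$, depending only on $\epsilon$, with $p^{\binom s2}\le c\,\epsilon^s$ for all $s$. So the expected number of nested chains ending in $v,v'$ is at most

$$\sum_s\binom{v-1}{s}p^{2s+\binom s2}(1-p+p^2)^{v-1-s}\le c\,(\epsilon p^2+1-p+p^2)^{v-1}\le c .$$

The last step uses $\epsilon p\le1-p$. Hence $W$ has expectation at most $cn^2$, and Markov's inequality applies. □

**Proof of Lemma 2:**

Use induction on $j$. The matrix of (3) and the vectors $e'_p$ with $p<j$ have entries in $F_{j-1}$. The right-hand side of (3) is a polynomial over $F_{j-1}$ in the known coefficients into $j$ and in $\sigma_{1j},\dots,\sigma_{j-1,j}$. By (1), these are polynomials in $\pi_j$ over $F_{j-1}$ that do not involve $\psi_{jj}$. The bow coefficients lie in $F_0$. This proves the claim for the $\lambda'_{pj}$. The claim for $\psi'_{sj}=\langle e'_s,e'_j\rangle$ follows. □

**Proof of Theorem 1:**

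For $i<j$, let $V_i\subseteq\mathbb C^i$ be spanned by the generators

$$(\sigma_{1p},\dots,\sigma_{ip})\quad(p\in P_j,\ p\le i),\qquad\qquad(T_{s1},\dots,T_{si})\quad(s\leftrightarrow j,\ s\le i).$$

Define $V'_i$ in the same way with $T'$ in place of $T$. By Lemma 2, all generators have entries in $F_i$.

Since $j$ is not the head of a bow, no member of $P_j$ is a sibling of $j$. At $\Lambda=0$, $\Psi=I$, the generators are therefore distinct unit vectors. As $\pi$ and $\pi'$ are generic, both lists of generators are linearly independent, and $\dim V_i=\dim V'_i$.

We show that $V_i=V'_i$ for $i=j-1,j-2,\dots,m-1$. It suffices each time to prove $V_i\subseteq V'_i$.

For $i=j-1$, note that the left-hand side of (1) is the same for $\pi$ and $\pi'$. Hence the combination of the generators of $V_{j-1}$ with coefficients $\lambda_{pj}$ and $\psi_{sj}$ lies in $V'_{j-1}$. Apply any linear form over $F_{j-1}$ that vanishes on $V'_{j-1}$. This gives a linear relation over $F_{j-1}$ among entries of $\pi_j$. Node $j$ is not critical, so the relation is trivial, and the form vanishes on every generator of $V_{j-1}$. Thus $V_{j-1}\subseteq V'_{j-1}$.

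Now suppose $V_i=V'_i$ with $m\le i<j$. There are two cases.

Case 1: $i\notin P_j$. Deleting the last coordinate maps $V_i$ onto $V_{i-1}$ and $V'_i$ onto $V'_{i-1}$. Indeed, if $i$ is a sibling of $j$, its generator is $(0,\dots,0,1)$.

Case 2: $i\in P_j$. The generators that come from $P_j$ are common to $V_{i-1}$ and $V'_{i-1}$. So fix a sibling $s<i$ of $j$. Form the matrix whose columns are the generators of $V'_i$ together with $(T_{s1},\dots,T_{si})$. Its columns are linearly dependent.

By Lemma 2, the entries of this matrix are polynomials in $\pi_i$ over $F_{i-1}$. Node $i$ is not critical, so the minors expressing the dependence vanish identically in $\pi_i$. The columns therefore remain dependent when we substitute $1$ for $\psi_{ii}$ and $0$ for the other entries of $\pi_i$.

This substitution turns the column $(\sigma_{1i},\dots,\sigma_{ii})$ into $(0,\dots,0,1)$. It leaves the first $i-1$ entries of every other column unchanged. Hence the generators of $V'_{i-1}$ together with $(T_{s1},\dots,T_{s,i-1})$ are dependent. The generators alone are independent, so $(T_{s1},\dots,T_{s,i-1})\in V'_{i-1}$.

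This proves $V_{m-1}=V'_{m-1}$. Write $\nu_{mj}=\sum_{q<m}z_qY_q$. By (4), $\sum_qz_q\sigma_{qp}=0$ for all $p\in P_j$ with $p<m$. For a sibling $s<m$ of $j$, the sum $\sum_qz_qT_{sq}$ is the coefficient of $e_s$ in $\nu_{mj}$, which is zero by (4). So $z$ annihilates $V_{m-1}$, and hence $V'_{m-1}$.

Consequently, when $\nu_{mj}$ is expanded in $e'_1,\dots,e'_{m-1}$, no sibling of $j$ appears. Therefore $\langle\nu_{mj},e'_j\rangle=0$. □

**Proof of Theorem 2:**

(i) By (6), $U_j$ is linear in $y_j$ and in each $I_p$, and $g_j$ is its coefficient of $Y_j$. The vectors $\nu_{pj}$ do not depend on $x$. Hence

$$\deg U_j\le1+\sum_{p\to j\text{ active}}\deg U_p .$$

So $\deg U_j$ is at most the number of chains of active edges that end at $j$.

The complement of $E$ in $\{1,\dots,n\}$ consists of at most $2b+1$ intervals. A chain of active edges meets each interval in a nested chain or not at all. It is determined by these pieces and by its intersection with $E$. The number of such chains is therefore at most $2^{2b}(W+1)^{2b+1}\le d$.

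(ii) The vectors $U_j(x)/g_j(x)$ define a matrix $\Lambda'$ with the required zeros, the given known coefficients, and bow coefficients $x$. By (7), $\Psi'=(I-\Lambda')^{\top}\Sigma(I-\Lambda')$ has the required zeros. So $(\Lambda',\Psi')\in\Phi(\pi)$.

(iii) Let $\pi'\in\Phi(\pi)$ be generic. By Lemma 3, its critical nodes form a candidate set $E$. We prove by induction on $j$ that

$$g_j(t')\ne0\qquad\text{and}\qquad U_j(t')=g_j(t')\,e'_j .$$

At $x=t'$, each $I_p$ is a nonzero multiple of $e'_p$ if $p\to j$ is active, and equals $\nu_{pj}$ otherwise. By (3) and Theorem 1, all of them are orthogonal to $e'_j$. It remains to show that $A$ is nonsingular.

Rescale the active rows so that $I_p=e'_p$, and order $Q_j$ increasingly. We show that the leading principal minors are nonzero, one after another. Consider the minor that ends at $p$.

1) If $p\to j$ is not active, then by (4) and (5) the last row is zero except for a nonzero diagonal entry. The minor is a nonzero multiple of the previous one.

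2) If the edges into $j$ from $p$ and from all earlier members of $Q_j$ are active, the minor is nonzero by (2) applied to $\pi'$.

3) Otherwise $p\to j$ is active, and some edge $m\to j$ with $m<p$ is not. Then $p$ lies in $\{m,\dots,j\}$ and is not critical. By Lemma 2, the entries of the minor are polynomials in $\pi_p$ over $F_{p-1}$. The variance $\psi_{pp}$ occurs only in the last diagonal entry $\langle e'_p,Y_p\rangle$, with coefficient $1$. So the coefficient of $\psi_{pp}$ in the minor is the previous minor. The minor is thus a nonzero polynomial in $\pi_p$, and its value is nonzero.

This completes the induction. Since $\pi'$ is a parameterization of $M$, it follows that $t'\in X_E$. □

**Proof of Corollary 1:**

Let $\pi'\in\Phi(\pi)$ be generic, with critical set $E$. Along a chain, each member of $E$ lies in the interval $\{m,\dots,i\}$ of at most two edges $m\to i$. So a chain of active edges has at most $4b$ edges that are not nested. By hypothesis, no such chain leads from the head of a bow to $j$.

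We claim that $e'_i=e_i$ for every node $i$ that is not reached from the head of a bow by a chain of active edges. By induction, each $I_p$ in the system for $i$ is, at $x=t'$, either a multiple of $e_p$ or equal to $\nu_{pi}$. So $e_i$ and $e'_i$ solve the same linear system, which is nonsingular by the preceding proof.

Thus the coefficients into $j$ are constant on the generic members of $\Phi(\pi)$. Lemma 1 finishes the proof. □

**Proof of Theorem 3:**

(i) By Lemma 1(ii), every member of a finite $\Phi(\pi)$ is generic, and so arises from some $X_E$. By Theorem 2(ii), each $X_E$ is finite. Its points are then isolated zeros of polynomials of degree at most $2d$ in $b$ variables. By (A1),

$$|\Phi(\pi)|\le(2W)^b(2d)^b\le(4W)^{2b(b+1)} .$$

(ii) By Theorem 2 and Lemma 1(ii), the sets $X_E$ give a dense subset of $\Phi(\pi)$. So the condition says that $\tau$ is constant on $\Phi(\pi)$.

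(iii) Let $G=g_1\cdots g_n$. Each monomial of $\tau$ uses at most one entry from each column of $\Lambda$. Hence $G\tau_E$ is a polynomial of degree at most $nd$. The condition fails for $E$ exactly when the equations in (7) have a common solution with

$$z\,G\cdot\big(G\tau_E-G\,\tau(\pi)\big)=1,$$

where $z$ is a new variable.

This system has $b+1$ variables and degree $W^{O(b)}$. Its polynomials can be written out with $W^{O(b^2)}$ field operations, using a division-free determinant algorithm in (6). By (A2), its solvability is decided by a linear system of size $W^{O(b^3)}$. We do this for every candidate set and simulate the computation by (A4). □

**Proof of Theorem 4:**

Here "polynomial" means polynomial in $W$ for fixed $b$. By (A4), it suffices to give a procedure that makes polynomially many field operations and zero tests on the data of a generic $\pi$.

Let $M_j$ be the model on the first $j$ variables. It has at most $b$ bows and at most $W$ nested chains. Write $K_j$, $\Phi_j$ and $t$ for its data field, its solution set and its true bow coefficients. For an effect $\tau$ of $M_j$, let

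$$J_{j,\tau}=\{h\in K_j[x,z]:h(t,\tau(\pi))=0\}.$$

Let $\mathcal G_{j,\tau}$ be the reduced Gröbner basis of this prime ideal, for a fixed lexicographic order with $z$ largest.

*Step 1: the degree of $\mathcal G_{j,\tau}$ is polynomial.* By Lemma 1(i), $J_{j,\tau}$ is the ideal of the image of $\Phi_j$ under the map that records the bow coefficients and $\tau$. By Theorem 2 and Lemma 1(ii), the closure of this image is the union of the closures of the sets $\{(x,\tau_E(x)):x\in X_E\}$.

Each of these closures is a union of components of the set defined by the equations in (7) and by $Gz=G\tau_E$. By (A1), their union has degree at most

$$\delta=(2W)^b(2nd)^{b+1},$$

and is cut out by polynomials of degree at most $\delta$. By (A3), the reduced basis of its ideal has polynomial degree. In characteristic zero, this basis is the same over $K_j$ as over $\mathbb C$. The bound depends only on $b$ and $W$, not on how the ideal is presented to us.

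*Step 2: the recursion.* After stage $j$ we hold, for each free coefficient $\lambda$ of $M_j$, polynomials $\alpha,\beta\in K_j[x]$ with

$$\beta(t)\ne0\qquad\text{and}\qquad\lambda=\alpha(t)/\beta(t).$$

Their degrees obey the bound of Step 1. A bow coefficient is represented by its own variable.

At stage $j$, the earlier formulas give vectors $e_1(x),\dots,e_{j-1}(x)$. Solve (3) by Cramer's rule to obtain $e_j(x)$, of polynomial degree. Let $g(x)$ be the product of all denominators used. Then $g(t)\neq0$ by (2). Put

$$X=\{x:\ g(x)\ne0,\ \ \langle e_h(x),e_i(x)\rangle=0\text{ for all non-siblings }h<i\le j\}.$$

Every $x\in X$ gives a member of $\Phi_j$, and $t\in X$ gives the true one. Hence, for any effect $\tau$, the ideal over $K_j$ of $\{(x,\tau(x)):x\in X\}$ is exactly $J_{j,\tau}$. We compute $\mathcal G_{j,\tau}$ by clearing denominators, saturating by $g$, and taking the radical. By (A3), this takes polynomially many operations.

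Apply this to each new coefficient $\tau=\lambda_{pj}$. As in [7], the basis contains an element $\beta z-\alpha$ with $\beta(t)\neq0$. To check this, start from the element $\beta_0z-\alpha_0\in J_{j,\tau}$ given by Cramer's rule, and reduce $\beta_0$ modulo $J_{j,\tau}\cap K_j[x]$. The remainder is nonzero because $\beta_0(t)\neq0$. The leading monomial of the resulting element is divisible by that of some basis element, which must have degree exactly one in $z$. Since the basis is reduced, the coefficient $\beta$ of $z$ in that element does not lie in $J_{j,\tau}$.

We store $\alpha/\beta$ as the formula for $\lambda_{pj}$. By Step 1, the degrees do not accumulate from one stage to the next.

*Step 3: the output.* At stage $n$, compute $J_{n,\tau}$ and eliminate $x$. The result is either the zero ideal or the ideal generated by the minimal polynomial of $\tau(\pi)$. Lemma 1(iii) gives (i).

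For (ii), let $J\subseteq K_n[x]$ be the ideal of $X$. Since $K_n(\pi)=K_n(t)$, the set $\Phi(\pi)$ is finite exactly when $K_n[x]/J$ has finite dimension, and this dimension is then $k$. By Theorem 3(i), $k$ is polynomial. The $k$ zeros of $J$ are conjugate to $t$ over $K_n$, so the stored formulas are valid at all of them.

For some integer $c$ with $1\le c\le bk^2+1$, the linear form $s=\sum_ic^ix_i$ separates these zeros. We find such a $c$ by trying each value. The lexicographic basis with $s$ smallest then consists of a polynomial $f(s)$ of degree $k$ and of elements $x_i-h_i(s)$. Substituting the $h_i$ into the stored formulas gives $\Lambda(s)$.

If $\pi$ is admissible, all coefficients are real, so a member of $\Phi(\pi)$ is real exactly when its root $s$ is real. A real member is admissible, because $(I-\Lambda')^{\top}\Sigma(I-\Lambda')$ is positive definite. □

**Proof of Proposition 2:**

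It suffices to treat $b=1$ and then take $b$ disjoint copies, which adds the numbers of nested chains and multiplies the numbers of solutions. We choose covariances so as to program the equations, a device also used in [4].

Let $n=4r+3$. Take the chain $1\to2\to\dots\to n-1$ and the edges $q\to q+4$ for $q=2,6,\dots,4r-2$. Add a bidirected edge to every pair without a directed edge, except $\{n-1,n\}$. Finally add $1\leftrightarrow2$. There is one bow, $W\le2^n$, and the model has $\binom{n+1}2$ parameters.

Put $\rho=1/4$, and $\gamma_q=4^{-5(n-1-q)/4}$ for $q=2,6,\dots,n-1$. Let $\Sigma$ have unit diagonal, and let its only other nonzero entries, up to symmetry, be

$$\sigma_{i,i+2}=-\rho,\qquad\sigma_{q-1,q+4}=-\gamma_q\quad(q=2,6,\dots,4r-2),\qquad\sigma_{n-1,n}=-\rho/2 .$$

This matrix is strictly diagonally dominant, hence positive definite.

Write $v_q=\lambda_{q-1,q}$. For $q=2,6,\dots,4r-2$, the systems (3) for the nodes $q+1,\dots,q+4$ have determinant $1$. They give

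$$\lambda_{q,q+1}=\rho v_q,\qquad\lambda_{q+1,q+2}=\rho^2v_q,\qquad\lambda_{q+2,q+3}=\rho^3v_q,$$

$$\lambda_{q,q+4}=\gamma_qv_q,\qquad v_{q+4}=\rho^4v_q(1-\gamma_qv_q).$$

So $u_q=\gamma_qv_q$ satisfies $u_{q+4}=4u_q(1-u_q)$. The only remaining equation is $\langle e_{n-1},e_n\rangle=0$, which reads $u_{n-1}=1/2$.

If $u_2=\sin^2\varphi$, then $u_{n-1}=\sin^2(2^r\varphi)$. Hence this equation of degree $2^r$ in $u_2$ has $2^r$ distinct real roots. They are simple, so they persist for all covariance matrices near $\Sigma$.

An open set of covariance matrices therefore has at least $2^r$ admissible parameterizations each. Its preimage is the required open set. Since the number of parameters equals the dimension of the space of covariance matrices, the generic solution set is finite. □

## References

[1] C. Brito and J. Pearl. A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* 9, 2002.

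[2] C. Brito and J. Pearl. Graphical condition for identification in recursive SEM. *UAI*, 2006. arXiv:1206.6821.

[3] B. Chen, J. Pearl and E. Bareinboim. Incorporating knowledge into structural equation models using auxiliary variables. *IJCAI*, 2016.

[4] J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528.

[5] T. Dubé. The structure of polynomial ideals and Gröbner bases. *SIAM Journal on Computing* 19, 1990.

[6] R. Foygel, J. Draisma and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics* 40, 2012.

[7] L. García-Puente, S. Spielvogel and S. Sullivant. Identifying causal effects with computer algebra. *UAI*, 2010.

[8] M. Giusti, G. Lecerf and B. Salvy. A Gröbner free alternative for polynomial system solving. *Journal of Complexity* 17, 2001.

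[9] A. Gupta and M. Bläser. Identification for tree-shaped structural causal models in polynomial time. *AAAI*, 2024. arXiv:2311.14058.

[10] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 24, 1983.

[11] B. Hollering, P. Misra and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

[12] O. Ibarra and S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. *Journal of the ACM* 30, 1983.

[13] J. Kollár. Sharp effective Nullstellensatz. *Journal of the AMS* 1, 1988.

[14] T. Krick and A. Logar. An algorithm for the computation of the radical of an ideal in the ring of polynomials. *AAECC-9*, 1991.

[15] D. Kumor, C. Cinelli and E. Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. *ICML*, 2020.

[16] S. Laplagne. An algorithm for the computation of the radical of an ideal. *ISSAC*, 2006.

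[17] J. Tian. Parameter identification in a class of linear structural equation models. *IJCAI*, 2009.

[18] B. van der Zander. Generic identification in tree-shaped structural causal models: a complete graphical criterion. arXiv:2612.49087.

[19] L. Weihs et al. Determinantal generalizations of instrumental variables. *Journal of Causal Inference* 6, 2018. arXiv:1702.03884.

[20] J. Zhang. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research* 9, 2008.
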